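# The Optimality Gap of the Gaussian Mechanism under Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Su and Zhang proved an uncertainty principle $\mu^2\cdot\mathrm{err}\ge n$ for answering an $n$-dimensional query by noise addition, with equality for Gaussian noise. Their $\mu$ is defined through Fisher information and measures privacy only asymptotically. We determine how much of the inequality survives when $\mu$ is the true Gaussian differential privacy parameter and the mechanism is arbitrary. The optimal value of $\mu^2\cdot\mathrm{err}$ is $n-\frac38(\mu^2-12)_++o(1)$. The transition at $\mu^2=12$ is the first of infinitely many. Outside a discrete set of $\mu$, the relative gap between the Gaussian mechanism and the optimum has exact order $n^{-m(\mu)}$, where $m(\mu)$ is the first degree at which Sheppard's corrected Gaussian moments violate positivity. This exponent jumps from 1 to 3 at $\mu^2=12$ and grows like $35.44\ldots/\mu^2$ as $\mu\to0$.

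## 1 Introduction

The standard way to release a numerical query $f$ with differential privacy [DMNS06] is to output
$$M(D)=f(D)+\mu^{-1}X$$
for a random vector $X\in\mathbb R^n$. If $f$ has $\ell_2$-sensitivity 1 and $X$ is standard Gaussian, then $M$ satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) [DRS22] and has mean squared error $n/\mu^2$.

Dong, Su and Zhang [DSZ21] showed that this constant is optimal in the following sense. If $X$ is scaled so that its Fisher information has operator norm 1, the Cramér–Rao inequality gives
$$\mu^2\cdot\mathrm{err}(M)\ge n.\tag{1}$$
Their central limit theorem then identifies $\mu$ as a privacy parameter. The identification requires conditions on $X$, holds only as $n\to\infty$, and excludes some pairs of neighboring datasets. Two questions remain.

- **(Q1)** What is the best inequality of type (1) when $M$ is an arbitrary mechanism that is exactly $\mu$-GDP?
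- **(Q2)** How does the answer depend on the privacy level?

Let $\mathrm{err}(M)=\sup_{f,D}\mathbb E\|M(f,D)-f(D)\|_2^2$, where $f$ ranges over all $\mathbb R^n$-valued queries of $\ell_2$-sensitivity at most 1, on datasets of any size. Let $\mathrm{err}_n(\mu)$ be the infimum over mechanisms that are $\mu$-GDP for each such $f$. The *optimality gap* of the Gaussian mechanism is
$$\Delta_n(\mu)=1-\frac{\mu^2\cdot\mathrm{err}_n(\mu)}{n}\ \ge0.$$
Our first theorem answers (Q1) up to a vanishing additive term.

**Theorem 1.1.** *For every fixed $\mu>0$, as $n\to\infty$,*
$$\mu^2\cdot\mathrm{err}_n(\mu)=n-\tfrac38(\mu^2-12)_++o(1).$$

To describe the remainder, define a linear functional $\Lambda=\Lambda_\mu$ on real polynomials by
$$\sum_{k\ge0}\Lambda(x^k)\frac{t^k}{k!}=e^{t^2/2}\,\frac{\mu t/2}{\sinh(\mu t/2)}.\tag{2}$$
The numbers $\Lambda(x^k)$ are the standard normal moments after Sheppard's correction for bins of width $\mu$ [She98]. For example, $\Lambda(x^2)=1-\mu^2/12$. Put
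$$m(\mu)=\min\{\deg R:\ \Lambda_\mu(R^2)<0\},$$
and write $m(\mu+)$ for the right limit of $m$ at $\mu$.

**Theorem 1.2.** *For every $\mu>0$ there are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-m(\mu)}\le\Delta_n(\mu)\le C\,n^{-m(\mu+)}.$$
*In particular, $\Delta_n(\mu)=\Theta(n^{-m(\mu)})$ unless $m$ jumps at $\mu$.*

**Proposition 1.3.** *The function $m$ is finite and nonincreasing. It equals 1 exactly for $\mu^2>12$, and equals 3 exactly for $7.192\ldots<\mu^2\le12$. As $\mu\to0$,*
$$m(\mu)\sim\pi^2u_*/\mu^2,\qquad\text{where }u_*=3.591\ldots\text{ solves }\log u=1+1/u.$$

The answer to (Q2) is therefore a staircase with infinitely many steps, which accumulate only at $\mu=0$. For every $\mu^2<12$, inequality (1) holds for all mechanisms up to an additive $O(n^{-2})$. For no $\mu$ does it hold up to an error smaller than every power of $n$.

**Related work.** The table compares the closest statements of optimality.

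| Reference | Mechanisms | Privacy requirement | Conclusion |
|---|---|---|---|
| [DSZ21] | noise addition | Fisher information | Gaussian is optimal |
| [AR23] | noise addition, $n=1$ | $\mu t$-GDP for every shift $t$ | Gaussian is optimal |
| [WBP26] | noise addition | $(\varepsilon,\delta)$-DP, small $\delta$ | Gaussian is optimal as $n\to\infty$ |
| This work | all | $\mu$-GDP | exact order of the gap |

The closest work is by Wei, Bienstock and Polychroniadou [WBP26]. Their theorem corresponds to $\Delta_n=o(1)$, and they leave rates in the dimension open. Our lower bound starts as theirs does, with rotation averaging and tests that depend on the radius. The new ingredients are a weighting of the privacy constraints given by a moment problem, and tests corrected to high order in $1/n$.

The result of Awan and Ramasethu [AR23, Theorem 16] explains where a gap can come from: $\mu$-GDP does not require short shifts to be proportionally more private. Non-Gaussian noise with exact GDP guarantees appears in [AV23], and multivariate canonical noise is studied in [AD22]. For a single pair $(\varepsilon,\delta)$, improvements on the Gaussian mechanism in low dimension appear in [JKY25, WBP26].

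## 2 GDP and the Sheppard Moments

Throughout, $\mu$ is fixed, and $Z$ is standard normal with density $\phi$ and upper tail $\bar\Phi$. We write
$$h=n^{-1/2},\qquad x_\pm=x\pm\mu/2,\qquad b=\mu^2/4-3.$$
Constants may depend on $\mu$ and on other fixed choices, but never on $n$.

A mechanism is $\mu$-GDP if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$ [DRS22, Corollary 2.13], where
$$\delta_\mu(\mu x)=\bar\Phi(x_-)-e^{\mu x}\bar\Phi(x_+).$$
Call a spherically symmetric random vector $X$ *admissible* if
$$\mathbb P(X+v\in\Omega)\le e^\varepsilon\,\mathbb P(X\in\Omega)+\delta_\mu(\varepsilon)$$
for all $\|v\|\le\mu$, all $\varepsilon\ge0$ and all Borel sets $\Omega$.

**Lemma 2.1.** *$1-\Delta_n(\mu)$ is the infimum of $\mathbb E\|X\|^2/n$ over admissible $X$.*

**Excess of a test.** For $x\ge0$ and a rejection region $\Omega$, define
$$\mathcal E_x(X,\Omega)=\frac2\mu\left[\frac{\mathbb P(X+\frac\mu2e_1\in\Omega)-\bar\Phi(x_-)}{\phi(x_-)}-\frac{\mathbb P(X-\frac\mu2e_1\in\Omega)-\bar\Phi(x_+)}{\phi(x_+)}\right].$$
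Since $\phi(x_-)/\phi(x_+)=e^{\mu x}$, this is a rescaled violation of the privacy constraint at $\varepsilon=\mu x$.

**Lemma 2.2.** *If $X$ is admissible, then $\mathcal E_x(X,\Omega)\le0$ for all $x\ge0$ and all $\Omega$. The converse holds if the density of $X$ is a nonincreasing function of the radius.*

**Why Sheppard's moments appear.** Identity (2) is equivalent to
$$\Lambda\big(P(x_+)-P(x_-)\big)=\mu\,\mathbb EP'(Z)\qquad\text{for all polynomials }P.\tag{3}$$
As motivation, perturb the tail of $X_1$ from $\bar\Phi$ to $\bar\Phi+\kappa P\phi$. The variance changes by $2\kappa\,\mathbb EP'(Z)$. The half-space with threshold $x$ has excess $-\frac{2\kappa}\mu q(x)$, where $q(x)=P(x_+)-P(x_-)$. An improvement thus needs $q\ge0$ and $\Lambda(q)<0$.

High dimension penalizes the degree of $q$. A marginal perturbation with $\deg q=2m$ requires a radial perturbation of size about $\kappa n^{(m+1)/2}$. Tests that see the radius then gain about $\kappa^2n^m$, which suggests $\kappa\asymp n^{-m}$. The next lemma supplies the objects needed to prove this in both directions.

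**Lemma 2.3.**

1. *Let $m=m(\mu)$. There is an odd polynomial $P$ of degree $2m+1$ with $\mathbb EP'(Z)<0$ and $P(x_+)-P(x_-)\ge c(1+x^{2m})$.*
2. *Let $m=m(\mu+)$. There is $c>0$ such that, for every $\bar x\ge1$, some finitely supported probability measure $\nu$ on $[0,\infty)$ satisfies $\nu\{\bar x\}\ge c\bar x^{-2m}$ and agrees with $\Lambda$ on even polynomials of degree at most $2m-2$.*

## 3 Lower Bound via Radius-Dependent Tests

**Theorem 3.1.** *If $\mu^2\ge12$, then $\limsup n\Delta_n\le\frac32b$. If $\mu^2<12$, then $\Delta_n=O(n^{-m(\mu+)})$.*

Write points of $\mathbb R^n$ as $(z,z_\perp)$ with $z\in\mathbb R$. Fix a finitely supported probability measure $\nu$ on $[0,\infty)$, with second moment $\nu_2$, and a continuous function $a$. Define
$$\Omega_x=\big\{z>x\,a(\|z_\perp\|^2/n-1)\big\},\qquad L(X)=\frac{\mathbb E\|X\|^2}n-1+\int\mathcal E_x(X,\Omega_x)\,\nu(dx).$$
Let $L_n(s)$ be the value of $L$ for the uniform distribution on the sphere of squared radius $n(1+s)$. Since $L$ is affine in the law of $X$, Lemmas 2.1 and 2.2 give
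$$\Delta_n\le-\inf_{s\ge-1}L_n(s).\tag{4}$$

**The infinite-dimensional limit.** As $n\to\infty$, $L_n(s)$ tends to $\ell(1+s,a(s))$, where
$$\ell(u,a)=u-1+\frac2\mu\int\left[\frac{\bar\Phi\big(\frac{ax-\mu/2}{\sqrt u}\big)-\bar\Phi(x_-)}{\phi(x_-)}-\frac{\bar\Phi\big(\frac{ax+\mu/2}{\sqrt u}\big)-\bar\Phi(x_+)}{\phi(x_+)}\right]\nu(dx).$$
The $a$-derivative of the bracket is a nonnegative multiple of $e^{\mu x(1-a/u)}-1$. Hence moving $a$ toward $u$ never decreases $\ell(u,a)$. Put $\ell_*(u)=\ell(u,u)$, extended to $u=0$ by continuity.

**Lemma 3.2.** *One can choose $\nu$ so that $\ell_*(u)>0$ for all $u\in[0,\infty)\setminus\{1\}$ and the following holds.*

1. *If $\mu^2\ge12$, then $\nu_2$ exceeds $4b/3$ by an arbitrarily small positive amount, and $\ell(1+s,1)=-\frac14(b+3\nu_2)s^2+O(|s|^3)$.*
2. *If $\mu^2<12$, then $\nu_2>0$ and $\ell(1+s,1)=O(|s|^{m+1})$, where $m=m(\mu+)$.*

**Expansion near the Gaussian shell.** Put $\rho=|s|+h$. For a polynomial $B(s,h)$ without constant term, let $L_n^B$ denote $L_n$ with $a(s)=1+B(s,h)$.

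**Lemma 3.3.**

1. *As $\rho\to0$, $L_n^B(s)$ has an asymptotic expansion in homogeneous polynomials of $(s,h)$.*
2. *If $Q(s,h)$ is a homogeneous polynomial of degree $j\ge1$, then*
$$L_n^{B+Q}-L_n^B=2\nu_2\big[(s-B-Q/2)Q-2h^2\partial_sQ\big]+O(\rho^{j+2}).\tag{5}$$
3. *Suppose $L_n^B=H_k+O(\rho^{k+1})$ with $H_k$ homogeneous of degree $k$. For fixed $t$ and $X\sim N(0,(1+th)I_n)$, we have $h^{-k}L(X)\to\mathbb EH_k(t+\sqrt2Z,1)$.*

*Proof of Theorem 3.1.* Take $\nu$ from Lemma 3.2 and let $m=m(\mu+)$. We first find $B$ and $c,C_0,\rho_0>0$ such that
$$L_n^B(s)\ge c\,s^{2m}-C_0h^{2m}\qquad\text{whenever }\rho\le\rho_0.\tag{6}$$

For $B=0$ and $X\sim N(0,(1+th)I_n)$ we have $L(X)=\ell(1+th,1)$ exactly. Gaussian convolution is injective on polynomials. So Lemma 3.3(3) determines the first nonzero term of $L_n^0$ from that of $\ell(1+s,1)$.

*Case $\mu^2\ge12$.* Here $m=1$, and we obtain
$$L_n^0=-\tfrac14(b+3\nu_2)(s^2-2h^2)+O(\rho^3).$$
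By (5), the choice $B=\frac34s$ gives
$$L_n^B=\frac{3\nu_2-4b}{16}\,s^2-\frac{3\nu_2-b}2\,h^2+O(\rho^3).$$
Since $\nu_2$ is slightly above $4b/3$, (6) holds with $C_0$ arbitrarily close to $\frac32b$.

*Case $\mu^2<12$.* Here $m\ge3$ and $L_n^0=O(\rho^{m+1})$. Suppose inductively that $B=O(\rho^m)$ and $L_n^B=H_k+O(\rho^{k+1})$, where $m+1\le k<2m$.

For standard Gaussian $X$, the coordinate $X_1$ is independent of $S=\|X_\perp\|^2/n-1$. Also $|\ell(1,a)|\le C(a-1)^2$, because $\ell(1,\cdot)$ is smooth and bounded and has its maximum 0 at $a=1$. Therefore
$$L(X)=\mathbb E\,\ell\big(1,1+B(S,h)\big)=O(h^{2m}).$$
Lemma 3.3(3) now gives $\mathbb EH_k(\sqrt2Z,1)=0$.

The Stein operator $p\mapsto tp-2p'$ maps polynomials of degree at most $k-1$ injectively into polynomials of degree at most $k$ with mean zero under $N(0,2)$. By counting dimensions, it is onto. Choose $p$ with $2\nu_2(tp-2p')=-H_k(t,1)$ and put $Q=h^{k-1}p(s/h)$. Then $B+Q=O(\rho^m)$, and (5) gives $L_n^{B+Q}=O(\rho^{k+1})$.

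The induction ends with $L_n^B=O(\rho^{2m})$. Adding $Ks^{2m-1}$ to $B$ changes $L_n^B$ by
$$2\nu_2K\big(s^{2m}-2(2m-1)h^2s^{2m-2}\big)+O(\rho^{2m+1}).$$
For a large constant $K$, Young's inequality gives (6).

*Extension to all radii.* Fix $0<\eta<\min(\rho_0,1)$. Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $|s|\le\eta/2$ and to 0 on $|s|\ge\eta$. We use
$$a(s)=1+\chi(s)B(s,h)+(1-\chi(s))s.$$

Let $|s|\le\eta/4$. On the corresponding sphere, this threshold and the threshold $1+B$ are both bounded, so the two tests can differ only where $z=O(1)$. At such points $\|z_\perp\|^2/n-1=s-h^2z^2$ lies in $[-\eta/2,\eta/2]$ for large $n$. Hence $L_n(s)=L_n^B(s)\ge-C_0h^{2m}$.

We claim that $L_n(s)>0$ for all $|s|\ge\eta/4$ once $n$ is large. It suffices to consider sequences $s_n\to s\in[-1,\infty]$ in this range. If $s=\infty$, use $L_n(s_n)\ge s_n-C$. Otherwise $(X_1,\|X_\perp\|^2/n)$ converges in law to $(\sqrt{1+s}\,Z,\,1+s)$. So $L_n(s_n)\to\ell(1+s,a_0(s))$, where $a_0$ is $a$ with $h=0$.

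If $|s|\ge\eta$, this limit is $\ell_*(1+s)>0$. If $|s|<\eta$, then $a_0(s)$ lies between $1+B(s,0)$ and $1+s$. The limit is then at least
$$\ell(1+s,1+B(s,0))=\lim_nL_n^B(s)\ge cs^{2m}>0.$$
This proves the claim, and (4) gives $\Delta_n\le C_0n^{-m}$. ∎

## 4 Matching Noise via Radial Tilting

We tilt the Gaussian by a function of its standardized squared radius, whose limit law is that of $U\sim N(0,2)$. The main difficulty is to satisfy the privacy constraints for all $\varepsilon$, including $\varepsilon$ of order $n^{1/4}$ and beyond.

Fix an integer $m\ge1$ and an odd polynomial $P$ of degree $2m+1$ with leading coefficient $\alpha>0$. Put $q(x)=P(x_+)-P(x_-)$. Fix a smooth function $g$ and $\lambda\in(0,1]$, with $\lambda=1$ if $m=1$. Write
$$\langle W\rangle=\begin{cases}\log\mathbb Ee^W,&m=1,\\ \mathbb EW,&m\ge2,\end{cases}\qquad J=\begin{cases}4\,\mathbb E\,g'(U)^2e^{g(U)},&m=1,\\4\,\mathbb E\,g'(U)^2,&m\ge2.\end{cases}$$

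**Theorem 4.1.** *Under conditions (G1)–(G4), for all large $n$ there is an admissible $X$ with*
$$\mathbb E\|X\|^2/n=1+2\lambda\,\mathbb EP'(Z)\,n^{-m}+O(n^{-m-1/2}).$$

The conditions are as follows.

- **(G1)** Every derivative of $g$ of order at least 1 is bounded, and $g'(t)\to\gamma>0$ as $t\to+\infty$.
- **(G2)** $\langle g(U+y)\rangle=\alpha y^{m+1}+O(|y|^{m+2})$ as $y\to0$.
- **(G3)** $\frac2\mu q(x)-\lambda Jx^2\ge c(1+x^{2m})$ for some $c>0$ and all $x$.
- **(G4)** $\Psi(y):=\langle g(U+y)-2yg'(U+y)\rangle<0$ for all $y>0$.

Condition (G3) controls the constraints with $\varepsilon\ll n^{1/4}$. Conditions (G1) and (G4) control the rest.

**Lemma 4.2.**

1. *For $m=1$ there is $g$ satisfying (G1), (G2) and (G4), with $J<6\alpha$ and with $\alpha$ arbitrarily close to $3/4$.*
2. *For each $m\ge2$ there is $g$ satisfying (G1), (G2) and (G4) for some $\alpha>0$.*

*Proof of Theorems 1.1 and 1.2.* Suppose $\mu^2>12$. Take $g$ from Lemma 4.2(1) and $P(z)=\alpha\big(z^3-(\mu^2/4-\eta)z\big)$ with $\eta>0$. Then $\frac2\mu q(x)=6\alpha x^2+2\alpha\eta$, so (G3) holds. Moreover $2\,\mathbb EP'(Z)=-2\alpha(b-\eta)$. Letting $\alpha\to3/4$ and $\eta\to0$ gives
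$$\liminf n\Delta_n\ge\tfrac32b=\tfrac38(\mu^2-12).$$

Suppose $\mu^2\le12$, so that $m=m(\mu)\ge3$. Take $g$ from Lemma 4.2(2). Take $P$ from Lemma 2.3(1), scaled to have leading coefficient $\alpha$. Condition (G3) holds for small $\lambda$, so $\Delta_n\ge cn^{-m}$.

Theorem 3.1 supplies the reverse inequalities in both theorems. ∎

*Remark.* For $\mu^2>12$, the nearly optimal noise has a shell about twice as wide as the Gaussian's. Its standardized squared radius has variance close to 8 instead of 2, whatever the value of $\mu$.

*Remark.* These examples are consistent with (1), because their Fisher information is slightly larger than 1. Theorems 1.1 and 1.2 thus measure the error made by using Fisher information in place of the GDP parameter.

## 5 Conclusions and Future Work

The uncertainty principle of [DSZ21] extends to all exactly private mechanisms after a correction. We found the limit of this correction for every $\mu$, and its order for every $\mu$ outside a discrete set.

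Three questions remain open. At the jumps of $m$ our exponents do not match; at $\mu^2=12$, for instance, we know only that $cn^{-3}\le\Delta_n=o(n^{-1})$. For $\mu^2<12$ we have not determined whether $n^{m(\mu)}\Delta_n$ converges. Finally, our estimates are not uniform in $\mu$, so they do not cover a privacy level that varies with $n$.

## Appendices Overview

Appendix A proves Proposition 1.3 and the lemmas of Section 2. Appendix B proves the two lemmas behind the lower bound. Appendix C constructs the noise and verifies its privacy.

## A Proof of Proposition 1.3 and Lemmas 2.1–2.3

### A.1 Proof of Proposition 1.3

**Monotonicity.** Let $\mu<\mu'$ and $r=\mu/\mu'$. By (2),
$$\Lambda_\mu(q)=\mathbb E\,\Lambda_{\mu'}\big(q(rx+\sqrt{1-r^2}\,Z)\big).$$
If $R\ne0$ and $\deg R<m(\mu')$, then $z\mapsto\Lambda_{\mu'}(R(rx+z)^2)$ is a nonnegative polynomial with positive leading coefficient. Hence
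$$\Lambda_\mu(R^2)>0\qquad\text{whenever }R\neq0\text{ and }\deg R<m(\mu').\tag{7}$$
In particular $m(\mu)\ge m(\mu')$.

**First values.** Put $t=\mu^{-2}-\frac1{12}$. Under $\Lambda$, the odd moments of $x/\mu$ vanish, and its moments of orders 2, 4 and 6 are
$$t,\qquad3t^2+\tfrac1{120},\qquad15t^3+\tfrac t8-\tfrac1{252}.$$
Thus $m=1$ exactly when $t<0$. For $t\ge0$, the form $\Lambda(R^2)$ is nonnegative in degree at most 2. In degree 3, its odd block has determinant
$$6t^4+\tfrac3{40}t^2-\tfrac t{252}-\tfrac1{14400}.$$
This is negative at 0 and has a single positive root, $t=0.05570\ldots$, which corresponds to $\mu^2=7.192\ldots$.

**Asymptotics.** Put $\omega=2\pi/\mu$. Let $W$ have the logistic density $\omega/(4\cosh^2(\omega w/2))$, which lies between $\frac\omega4e^{-\omega|w|}$ and $\omega e^{-\omega|w|}$. Its characteristic function is $(\mu t/2)/\sinh(\mu t/2)$. So
$$\Lambda(R^2)=\mathbb EI(W),\qquad I(w)=\mathbb ER(Z+iw)^2.$$
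Normalize $\mathbb ER(Z)^2=1$ and let $\deg R\le j$. Shifting the contour gives $I(w)=e^{w^2/2}\,\mathbb E[R(Z)^2e^{iwZ}]$. A partial shift gives, for every real $a$,
$$|I(w)|\le e^{(w-a)^2/2}\,\mathbb E|R(Z+ia)|^2.$$

The orthonormal Hermite polynomials $\mathsf h_k$ satisfy $\mathbb E|\mathsf h_k(Z+ia)|^2=\sum_l\binom kla^{2l}/l!$. By Cauchy–Schwarz, for $0<r<1$,
$$\mathbb E|R(Z+ia)|^2\le r^{-j}\sum_kr^k\,\mathbb E|\mathsf h_k(Z+ia)|^2=\frac{r^{-j}}{1-r}\,e^{a^2r/(1-r)}.$$
Taking $r=1/u$ and $a=w(u-1)/(u+1)$ yields
$$|I(w)|\le2u^je^{w^2/(1+u)}\qquad(u\ge2).\tag{8}$$
Note that $u_*=\min_{u>1}(1+u)/\log u$.

*Suppose $j\le\kappa\omega^2$ with $\kappa<u_*/4$.* For $|w|\le\frac32\omega$, use $|I(w)|\le e^{w^2/2}$. For larger $|w|$, use (8) with $1+u=2|w|/\omega$. In both cases $|I(w)|\le2e^{(1-c)\omega|w|}$, where $c>0$ depends only on $\kappa$. So the event $|W|>1$ contributes $o(1)$ as $\mu\to0$, and uniformly in $R$,
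$$\Lambda(R^2)=\mathbb E\Big[R(Z)^2\frac{\mu Z/2}{\sinh(\mu Z/2)}\Big]+o(1).$$
The Hermite recurrence gives $\mathbb E[R(Z)^2(\mu Z)^2]\le(4j+2)\mu^2=O(1)$. By Markov's inequality, the main term is bounded below by a positive constant. Hence $m(\mu)>\kappa\omega^2$ for small $\mu$.

*Suppose $j\sim\kappa\omega^2$ is odd, with $u_*/4<\kappa<1$.* Take $R=\mathsf h_j$. Then $I(w)=\mathsf L_j(w^2)$, where $\mathsf L_j$ is the Laguerre polynomial. Its zeros lie below $4j+3$ [Sze75, §6.31]. On $w^2\le4j+3$ we have $|I(w)|\le e^{w^2/2}\le e^{(1-c)\omega|w|}$, so this range contributes $O(1)$.

Beyond that range, $I$ is negative and $|I|$ increases. For fixed $\theta>0$ and $w_0=\sqrt{4j+2}\cosh\theta$, the Plancherel–Rotach formula [Sze75, Theorem 8.22.8] gives
$$\log|\mathsf L_j(w_0^2)|=j(1+e^{-2\theta}+2\theta)+O(\log j).$$
With $e^{2\theta}=u_*$,
$$\log|I(w_0)|-\omega w_0=j(1+u_*)\Big(\frac2{u_*}-\frac1{\sqrt{\kappa u_*}}\Big)+o(j)\to+\infty.$$
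Since $\mathbb P(W\ge w_0)\ge\frac14e^{-\omega w_0}$, we get $\Lambda(R^2)<0$ for small $\mu$.

Therefore $m(\mu)\sim u_*\omega^2/4=\pi^2u_*/\mu^2$. Finiteness for every $\mu$ follows by monotonicity. ∎

### A.2 Proof of Lemma 2.1

An admissible $X$ gives the $\mu$-GDP mechanism $f(D)+X/\mu$. For the converse we average over datasets, in the manner of [BDKT12].

Let $M$ be $\mu$-GDP with finite error, and let $v_1,v_2,\ldots$ be dense in the unit ball. On $D\in\{0,1\}^{N\times N}$, with one bit per individual, put $f(D)=\sum_{i,j}D_{ij}v_j$. For $k\in\{0,\ldots,N\}^N$, let $D_k$ have entries $1\{i\le k_j\}$. Draw $K$ uniformly from $\{1,\ldots,N\}^N$ and set $Y_N=M(f,D_K)-f(D_K)$.

The datasets $D_K$ and $D_{K-e_j}$ are neighbors, and their answers differ by $v_j$. The laws of $K$ and $K-e_j$ are at total variation distance $1/N$. So for $0\le\psi\le1$ and $j\le N$,
$$\mathbb E\psi(Y_N+v_j)\le e^\varepsilon\big(\mathbb E\psi(Y_N)+1/N\big)+\delta_\mu(\varepsilon).$$
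Since $\mathbb E\|Y_N\|^2\le\mathrm{err}(M)$, a subsequence converges in law to some $Y$ with $\mathbb E\|Y\|^2\le\mathrm{err}(M)$. For continuous $\psi$ the inequality passes to $Y$, without the term $1/N$. It extends to all $\|v\|\le1$ by continuity, and to Borel $\psi$ by regularity.

These inequalities are preserved by rotations and mixtures. So a uniformly random rotation of $\mu Y$ is admissible. ∎

### A.3 Proof of Lemma 2.2

By translation and rotation, the inequalities $\mathcal E_x\le0$ are exactly the admissibility constraints for $\|v\|=\mu$. If $X$ has a radially nonincreasing density $p$, then
$$\int\big(p(w-v)-e^\varepsilon p(w)\big)_+dw=1-\int_0^\infty\mathrm{vol}\big((\{p>t\}+v)\cap\{e^\varepsilon p>t\}\big)\,dt.$$
The volume of the intersection of two balls decreases as their centers separate. So $\|v\|=\mu$ is the worst case. ∎

### A.4 Proof of Lemma 2.3

For part 1, take $R$ of degree $m$ with $\Lambda(R^2)<0$, and put $q=R(x)^2+R(-x)^2+c(1+x^{2m})$. For small $c$ we have $\Lambda(q)<0$. Since $q$ is even, it equals $P(x_+)-P(x_-)$ for an odd $P$ of degree $2m+1$. Now apply (3).

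For part 2, (7) shows that $\Lambda(R^2)$ is positive definite on polynomials of degree at most $m-1$. On this space $R(\bar x)^2\le C\bar x^{2m}\Lambda(R^2)$. So the form remains positive definite when $\Lambda$ is replaced by $\Lambda-c\bar x^{-2m}\delta_{\bar x}$, for small $c$. A functional with this property is represented, in degree at most $2m-2$, by a finitely supported positive measure; this is the nonsingular truncated Hamburger theorem [CF91]. Restore the atom at $\bar x$ and push the measure forward by $x\mapsto|x|$. ∎

## B Proof of Lemmas 3.2 and 3.3

### B.1 Proof of Lemma 3.2

Let $\bar x$ be large. If $\mu^2\ge12$, fix $x_0>0$ with $x_0^2$ slightly above $4b/3$, and take
$$\nu=(1-\bar x^{-3})\delta_{x_0}+\bar x^{-3}\delta_{\bar x}.$$
If $\mu^2<12$, take $\nu$ from Lemma 2.3(2), so that $\nu_2=1-\mu^2/12>0$. In both cases $\nu_2-b$ is bounded below by a positive constant independent of $\bar x$.

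**Positivity of $\ell_*$.** Differentiation gives $\ell_*'=1-\Gamma$, where
$$\Gamma(u)=u^{-3/2}\exp\Big(\frac{3+b}2\Big(1-\frac1u\Big)\Big)\int e^{(1-u)x^2/2}\,\nu(dx).$$
Also $\ell_*(1)=0$.

For $u>1$ we have $1-1/u<\log u$. On the support of $\nu$ we also have $b(1-1/u)\le(u-1)x^2$. So $\Gamma(u)<1$, and $\ell_*(u)>0$.

For $u<1$, Jensen's inequality bounds the integral below by $e^{(1-u)\nu_2/2}$. Hence, near $u=1$,
$$\log\Gamma(u)\ge\tfrac12(\nu_2-b)(1-u)-C(1-u)^2.$$
So there is $u_0<1$, independent of $\bar x$, such that $\Gamma>1$ and $\ell_*>0$ on $[u_0,1)$.

For $u\le u_0$ we have $\ell_*(u)\ge-1+\int_{u_0}^1\Gamma$. The atom at $\bar x$ contributes at least $c\,\nu\{\bar x\}e^{c\bar x^2}$ to this integral. So the bound is positive once $\bar x$ is large.

**Expansion of $\ell(u,1)$.** Put $\tau=1-1/u$ and $P_\tau(z)=ze^{\tau z^2/2}$. Then
$$\partial_u\ell(u,1)=1-\frac1{\mu u^{3/2}}\int\big(P_\tau(x_+)-P_\tau(x_-)\big)\,\nu(dx).$$
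At $u=1+s$ this equals $-\frac12(b+3\nu_2)s+O(s^2)$, which proves part 1.

The coefficient of $\tau^j$ in the integrand is an even polynomial of degree $2j$. In the setting of part 2, we may therefore replace $\nu$ by $\Lambda$ for $j\le m-1$. By (3), the integral equals
$$\mu\,\mathbb EP_\tau'(Z)+O(|\tau|^m)=\mu(1-\tau)^{-3/2}+O(|\tau|^m)=\mu u^{3/2}+O(|\tau|^m).$$
So $\partial_u\ell(1+s,1)=O(|s|^m)$, which proves part 2. ∎

### B.2 Proof of Lemma 3.3

**Part 1.** On the sphere of squared radius $n(1+s)$, the first coordinate has density
$$p(z)=c_n(1+s)^{-1/2}\Big(1-\frac{h^2z^2}{1+s}\Big)^{(n-3)/2},$$
and $\|z_\perp\|^2/n-1=s-h^2z^2$. For small $\rho$, the map $z\mapsto B(s-h^2z^2,h)$ has derivative $O(h)$ on the support of $p$. So the event $X\mp\frac\mu2e_1\in\Omega_x$ is $\{X_1>z_\pm\}$, where
$$z_\pm=x_\pm+xB(s-h^2z_\pm^2,h).$$
By the implicit function theorem, $z_\pm$ is analytic in $(s,h)$ near 0. The same holds for $p(z)/c_n$, uniformly for bounded $z$. By Stirling's series, $c_n$ has an asymptotic expansion in $h^2$. Since $\mathbb P(X_1>z_\pm)=\frac12-\int_0^{z_\pm}p$, part 1 follows.

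**Part 2.** Replace $B$ by $B_t=B+tQ$ for $0\le t\le1$. Then
$$\frac{dz_\pm}{dt}=x\big(Q-h^2x_\pm^2\,\partial_sQ\big)+O(\rho^{j+2}),$$
$$\frac{p(z_\pm)}{\phi(x_\pm)}=1+\frac s2(x_\pm^2-1)-xx_\pm B_t+O(\rho^2).$$
Using $x_+-x_-=\mu$ and $x_+^2-x_-^2=2\mu x$, we obtain
$$\frac{d\mathcal E_x}{dt}=\frac2\mu\left[\frac{p(z_+)}{\phi(x_+)}\frac{dz_+}{dt}-\frac{p(z_-)}{\phi(x_-)}\frac{dz_-}{dt}\right]=2x^2\big[(s-B_t)Q-2h^2\partial_sQ\big]+O(\rho^{j+2}).$$
Integrating over $t$ and $\nu$ gives (5).

**Part 3.** Since $|L_n^B(s)|\le|s|+C$, the bound $|L_n^B-H_k|\le C\rho^{k+1}$ holds for all $s\ge-1$. We have $L(X)=\mathbb EL_n^B(S)$ with $S=\|X\|^2/n-1$. Finally, $S/h\to t+\sqrt2Z$ in law and in all moments. ∎

## C Proof of Theorem 4.1 and Lemma 4.2

### C.1 Proof of Theorem 4.1

Put $A=\lambda h^{m-1}$ and $U_n=h(\chi^2_{n-1}-n+1)$. Then $U_n\to U$ in law, and $\mathbb Ee^{C|U_n|}=O(1)$ as $n\to\infty$ for each fixed $C$.

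**Step 1. The noise.** Write $zP(z)-P'(z)=\sum_{j=0}^{m+1}\pi_jz^{2j}$, so that $\pi_{m+1}=\alpha$. Choose $\zeta_0,\ldots,\zeta_{m+1}\in C_c^\infty(\mathbb R)$ with $\mathbb E\zeta_j^{(i)}(U)=1\{i=j\}$ for $0\le i\le m+1$. This is possible because the derivatives of a Gaussian density are linearly independent. Define $F$ and $K$ by
$$e^F=e^{Ag}+A\sum_jc_j\zeta_j,\qquad K(y)=\mathbb Ee^{F(U_n+y)}.$$
We choose the $c_j$ so that the Taylor polynomial of $K$ at 0, of degree $m+1$, is
$$1+A\sum_{j=0}^{m+1}\pi_jh^{m+1-j}y^j.$$
After division by $A$, the conditions on $K^{(i)}(0)$ form a linear system. Its matrix tends to the identity, and its right side tends to 0 by (G2). So a solution exists for large $n$, and $c_j\to0$. Consequently $F=A(g+r_n)$, where $r_n$ has fixed compact support and tends to 0 with all derivatives.

Let $X$ have density proportional to
$$\exp\big(-\|w\|^2/2+F(h(\|w\|^2-n+1))\big),\qquad w\in\mathbb R^n.$$
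It is radially decreasing for large $n$. The density of $X_1$ is $N^{-1}K(hz^2)\phi(z)$, where $N=\mathbb EK(hZ^2)$.

By (G1), $|K^{(m+2)}(y)|\le CAe^{Cy}$ for $y\ge0$. Hence
$$K(hz^2)=1+Ah^{m+1}\big(zP(z)-P'(z)\big)+E(z),$$
where
$$|E^{(i)}(z)|\le CAh^{m+2}|z|^{2m+4-i}e^{Chz^2}\qquad(i=0,1).$$
It follows that $N=1+O(Ah^{m+2})$ and
$$\mathbb EX_1^2=1+2Ah^{m+1}\,\mathbb EP'(Z)+O(Ah^{m+2}).$$
This is the claimed variance. By Lemma 2.2, it remains to prove $\mathcal E_x(X,\Omega)\le0$ for all $x\ge0$ and all $\Omega$.

**Step 2. Half-space tests.** Assume $hx^2\le1$ and put $\theta=h(1+x)^2$. With $\tilde E=E+1-N$,
$$\frac{\mathbb P(X_1>z)-\bar\Phi(z)}{\phi(z)}=\frac{Ah^{m+1}P(z)+H(z)}N,\qquad H(z)=\int_0^\infty\tilde E(z+w)e^{-zw-w^2/2}\,dw.$$
For $z\in[x_-,x_+]$ we have $e^{Ch(z+w)^2}\le C'e^{w^2/4}$ and
$$\int_0^\infty w^ke^{-zw-w^2/4}\,dw\le C_k(1+x)^{-k-1}.$$
Differentiating under the integral gives $|H'(z)|\le CAh^{m+2}(1+x)^{2m+2}$. Therefore
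$$\mathcal E_x(X,\{z>x\})\le\lambda h^{2m}\Big[-\frac2\mu q(x)+C\theta(1+x)^{2m}\Big].\tag{9}$$

**Step 3. The gain of the optimal test.** We use the coordinates $z$ and $U_n=h(\|z_\perp\|^2-n+1)$, with the Gaussian law of $z_\perp$ as reference measure. The vectors $X\mp\frac\mu2e_1$ then have densities $N^{-1}\phi(z\pm\mu/2)e^{F_\pm}$, where
$$F_\pm=F\big(U_n+h(z\pm\mu/2)^2\big).$$
The log likelihood ratio of $X+\frac\mu2e_1$ against $X-\frac\mu2e_1$ is $\mu(z-d(z))$, with
$$d(z)=\frac{F_+-F_-}\mu=2hzF'(t_z)\tag{10}$$
for some $t_z$ between the two arguments of $F$.

The optimal region is $\{z-d(z)>x\}$. Writing $z=x+w$, its excess is larger than that of the half-space by
$$\frac2{\mu N}\,\mathbb E\int e^{-x_-w-w^2/2+F_-}\,\big|1-e^{-\mu(w-d)}\big|\;1\{w\text{ lies between }0\text{ and }d\}\,dw.$$

Continue to assume $hx^2\le1$. On the domain of integration, (10) gives $|w|\le|d|\le CAhx$. It follows that
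$$d=d_0+O(Ahx\theta),\qquad d_0=2hxF'(U_n),$$
and that the integrand is at most $(1+C\theta)\,\mu\,e^{F(U_n)}|w-d|$. The integral of $|w-d|$ over the domain is at most $d_0^2/2+CA^2h^2x^2\theta$. Since $4A^{-2}\,\mathbb E[F'(U_n)^2e^{F(U_n)}]\to J$, the gain is at most $A^2h^2x^2(J+o(1)+C\theta)$.

Adding (9), we get
$$\sup_\Omega\mathcal E_x(X,\Omega)\le\lambda h^{2m}\Big[-\frac2\mu q(x)+\lambda Jx^2+(C\theta+o(1))(1+x)^{2m}\Big].$$
By (G3), there is $y_0>0$ such that the right side is negative whenever $hx^2\le y_0$ and $n$ is large.

**Step 4. The tail.** Let $S(x)$ be the probability that $z-d(z)\ge x$ under $X+\frac\mu2e_1$. The smallest valid $\delta$ at $\varepsilon=\mu x$ is
$$\int_x^\infty\mu e^{-\mu(\xi-x)}S(\xi)\,d\xi.$$
The same formula with $\bar\Phi(\xi_-)$ in place of $S(\xi)$ gives $\delta_\mu(\mu x)$. So it suffices to prove $S(x)\le\bar\Phi(x_-)$ whenever $y:=hx^2\ge y_0$. In this range $x\to\infty$, and all $o(\cdot)$ terms up to (11) are uniform in $x$ and $U_n$.

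Given $U_n$, let $z_0$ be the smallest solution of $z-d(z)=x$, and put $w_0=z_0-\mu/2$. By (10),
$$z_0=\frac x{1-2hF'(U_n+y')}\qquad\text{for some }y'=y(1+o(1)).$$
Since $(\log\bar\Phi)'(w)\sim-w$ as $w\to\infty$,
$$\log\frac{\bar\Phi(w_0)}{\bar\Phi(x_-)}=-2yF'(U_n+y')+o(Ay).$$
For $w\ge w_0$,
$$F(U_n+hw^2)\le F(U_n+y)+o(Ay)+CAh(w^2-w_0^2).$$
For $0\le\kappa<1$, the substitution $r=(1-\kappa)(w^2-w_0^2)/2$ shows that
$$\int_{w_0}^\infty\phi(w)e^{\kappa(w^2-w_0^2)/2}\,dw\le\frac{\bar\Phi(w_0)}{1-\kappa}.$$
Now $S(x)\le N^{-1}\,\mathbb E\int_{w_0}^\infty\phi(w)e^{F(U_n+hw^2)}dw$. Combining these bounds and using $F=A(g+r_n)$ gives
$$\frac{S(x)}{\bar\Phi(x_-)}\le e^{o(Ay)}\,\mathbb Ee^{AW_n},\qquad W_n=g(U_n+y)-2yg'(U_n+y').\tag{11}$$

Suppose first that $y\ge Y$ for a large constant $Y$. By (G1), $g(U_n+y)\le\frac54\gamma y+C|U_n|$. If $|U_n|\le y/4$, then $g'(U_n+y')\ge\frac78\gamma$. Otherwise $y<4|U_n|$. In either case
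$$W_n\le-\gamma y/2+C|U_n|,$$
with $C$ independent of $Y$. Since $A\le1$, Jensen's inequality gives $\mathbb Ee^{AC|U_n|}\le e^{C'A}$. So the right side of (11) is below 1 when $Y$ is large.

On the remaining interval $[y_0,Y]$, the quantity $A^{-1}\log\mathbb Ee^{AW_n}$ converges uniformly to $\Psi(y)$. By (G4) and continuity, $\Psi$ has a negative maximum on this interval. So the right side of (11) is again below 1 for large $n$. ∎

### C.2 Proof of Lemma 4.2

**Part 1.** Fix $0<\beta<3/4$ and $\tau\ge1$. Put $k(t)=\tau\tanh(t/\tau)$. Define $g$ by $g'=\beta k/2$ and $\mathbb Ee^{g(U)}=1$. Then $g$ is even, $g(0)\le0$, and (G1) holds.

Let $V$ have density $e^g$ with respect to $N(0,2)$. A Gaussian change of measure gives
$$\langle g(U+y)\rangle=\log\mathbb Ee^{yV/2}-\frac{y^2}4,\qquad\Psi(y)=\log\mathbb Ee^{y(V/2-\beta k(V))}-\frac{y^2}4.$$
So (G2) holds with $\alpha=(\mathbb EV^2-2)/8$, and $\Psi(0)=\Psi'(0)=0$.

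As $\tau\to\infty$, $g(t)-g(0)$ increases to $\beta t^2/4$, and $V$ tends to $N(0,2/(1-\beta))$. By dominated convergence,
$$\alpha\to\frac\beta{4(1-\beta)},\qquad J\to\frac{2\beta^2}{1-\beta},\qquad\Psi''(y)\to-\frac{\beta(3-4\beta)}{2(1-\beta)},$$
the last locally uniformly in $y$. Hence, for any fixed $Y$ and all large $\tau$, we have $J<6\alpha$ and $\Psi<0$ on $(0,Y]$.

It remains to show that $e^{\Psi(y)}\to0$ as $y\to\infty$, uniformly in $\tau\ge1$. Since $\int_0^tk\le tk(t)-k(t)^2/2$,
$$e^{\Psi(y)}\le\int e^{\Xi(t)/4}\,dt,\qquad\Xi(t)=-(t-y)^2+\beta(2tk-k^2)-4\beta yk.$$

For $t\le0$,
$$\Xi\le-(1-\beta)t^2+(4\beta-2)|t|y-y^2.$$
This quadratic form is negative definite because $0<\beta<3/4$. So this range contributes $O(e^{-cy^2})$.

For $t\ge0$, completing the square gives
$$\Xi\le-(t-\beta k-y)^2-2\beta yk.$$
When $y\ge1$, the interval $[0,1]$ contributes at most $e^{-(y-1)^2/4}$. On $t\ge1$ we have $k\ge\tanh1$ and $(t-\beta k)'\ge1-\beta$, so this range contributes $O(e^{-cy})$.

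Thus (G4) holds for large $\tau$. Letting $\beta\uparrow3/4$ brings $\alpha$ arbitrarily close to $3/4$.

**Part 2.** Let $\xi\in\mathbb R^m$ be centered Gaussian with the positive definite covariance $4mI-2\mathbf 1\mathbf 1^{\mathsf T}$. Define $g$ by
$$g'(t)=\mathbb E\prod_{i=1}^m\operatorname{sgn}(t+\xi_i),\qquad\mathbb Eg(U)=0.$$
The function $g'$ is a Gaussian convolution of a bounded function, restricted to a line, and it tends to 1 at $+\infty$. So (G1) holds.

For $U$ independent of $\xi$, the vector $\xi+U\mathbf 1$ has independent $N(0,4m)$ coordinates. Hence $G(y)=\mathbb Eg(U+y)$ satisfies
$$G(0)=0,\qquad G'(y)=\Big(1-2\bar\Phi\big(y/\sqrt{4m}\big)\Big)^m.$$
This gives (G2). On $y>0$ the derivative $G'$ is positive and increasing, so $G(y)\le yG'(y)$. Therefore $\Psi(y)=G(y)-2yG'(y)<0$, which is (G4). ∎
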